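\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Timeliness of Parallel Status Updating With Heterogeneous Devices: A Short Proof via the Birthday Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several devices reporting on one process keep a monitor better informed than a single device, but their updates overtake one another. Chen \emph{et al.} found the average Age of Information (AoI) for $N$ independent zero-wait devices with exponential service times of arbitrary rates, both alone (the \emph{Basic System}) and together with independent devices that deliver Poisson updates instantly (the \emph{Hybrid System}). Their proof solves a stochastic hybrid system with up to $(N+1)^N$ discrete states. This work proves both formulas in a few lines. Read the deliveries backward in time, and stop when a device repeats or an instant delivery appears. Past an initial transient, the time covered is exactly the AoI. The average AoI is therefore the mean number of deliveries read, divided by the total delivery rate, and this quotient is their formula term by term. Only standard properties of the Poisson process are used, and the formulas are obtained both as almost-sure time averages and as limits of the mean.
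\end{abstract}

\section{Introduction}
Fire alarms, connected vehicles and other Internet of Things applications act on remote measurements, which lose their value as they grow old. The Age of Information (AoI) quantifies this loss. It is the age of the freshest measurement that the monitor holds \cite{KYG,survey}.

The first analyses treated a single queue and computed the area under the age curve \cite{KYG}. For queues shared by several sources, Yates and Kaul introduced the Stochastic Hybrid Systems (SHS) method, which reduces the average AoI to linear equations indexed by the states of a Markov chain \cite{YK}.

With several servers, updates can arrive out of order. Such systems have been studied by direct calculation \cite{Kam,dual}, by SHS \cite{Yates,Javani}, and by absorbing Markov chains \cite{AU}. For zero-wait devices with exponential service, the cases of two and three devices were solved in \cite{letter} and the general case in \cite{icc}. Chen \emph{et al.} \cite{Chen} then added devices with instant delivery. Their main result, \cite[Theorems 1 and 2]{Chen}, writes the average AoI as a sum over the possible sources of the last $N$ deliveries. Its proof classifies the reset maps, finds the stationary distribution, and solves for the correlation vectors by recursions with several cases. We know of no other published proof of the general result.

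The closest alternative method is that of Bhati, Pillai and Vaze \cite{BPV}; see also \cite{Fidler}. The age of a parallel system is the minimum of the ages of its branches, so the tail probabilities of independent branches multiply. This rule can also be made to yield the formulas of \cite{Chen}. One finds the age law of each device, expands the product of the tails, integrates term by term, and converts the result into a sum over source sequences by a counting identity.

The proof given here needs none of these four steps. It keeps the source sequences and the two position functions of \cite{Chen}, and borrows two further ideas. Maranzatto and Michelen reversed Poisson processes in time to identify the age in a gossip network with a first passage time \cite{MM}. The embedding of repeated draws in a Poisson process is a classical tool for the birthday problem \cite{Holst,CP}. Our contributions are as follows.
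\begin{itemize}
\item We show that, past an initial transient, the AoI on each sample path is the time back to the $\kappa$-th latest delivery. Here $\kappa$ is the first position, counted backward, at which a device repeats or an instant delivery occurs.
\item We deduce that the average AoI is $\E[\kappa]$ divided by the total delivery rate. This is the main result of \cite{Chen} in its original form, for any numbers of devices and any rates. No balance equation or recursion is solved, and no result of \cite{Chen} is used.
\item As by-products in the same model, we obtain a formula with $N+1$ terms and the distribution of the AoI. For identical zero-wait devices with fixed rates, we also prove the $N^{-1/2}$ decay seen numerically in \cite{Chen}.
\end{itemize}

\section{System Model}
This section recalls the model of \cite{Chen} and fixes the notation.

\subsection{Multi-Queue Status Update System}
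A monitor is served by $N\ge1$ type-1 devices and $M\ge0$ type-2 devices.
\begin{itemize}
\item Type-1 device $i\in\mathcal N=\{1,\dots,N\}$ has exponential service times of rate $\mu_i>0$. It follows the zero-wait policy: at the instant it delivers an update, it generates the next one and starts serving it.
\item Type-2 device $j$ generates updates as a Poisson process of rate $\lambda_j$ and delivers them with no delay.
\end{itemize}
All service times and Poisson processes are independent. The \emph{Basic System} has $M=0$, and the \emph{Hybrid System} has $M\ge1$. Write $\mu=\sum_i\mu_i$, $\lambda=\sum_j\lambda_j$ and $\Lambda=\mu+\lambda$. We merge the type-2 devices into one device of rate $\lambda$ with index $N+1$, and set $u_i=\mu_i$ for $i\in\mathcal N$ and $u_{N+1}=\lambda$.

\subsection{AoI Metric}
The monitor keeps the received update with the latest generation time, and $\Delta(t)$ is the age of that update at time $t$. The initial age $\Delta(0)$ is any finite constant. The updates in service at time $0$ may have any generation times not exceeding $0$. The average AoI is
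\begin{equation}\label{avg}
\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,\mathrm dt .
\end{equation}

\section{Backward-Time Analysis Framework}
A type-1 device is never idle, so its delivery times form a Poisson process. Thus the $N+1$ devices deliver according to independent Poisson processes of rates $u_1,\dots,u_{N+1}$. Almost surely, no two deliveries coincide. For convenience we extend these processes to the whole real line. The added points play no part in the operation of the system.

Number the deliveries backward from time $t$. Let the $j$-th latest occur at time $t-S_j(t)$, and let $\q_t$ list the sources of the latest $N$, the most recent first. Then $\q_t$ lies in $\mathcal Q=\{1,\dots,N+1\}^N$. We use two textbook facts.
\begin{itemize}
\item[(P1)] \emph{Superposition and reflection} \cite{Kingman}. For fixed $t$, the gaps $S_1(t),\,S_2(t)-S_1(t),\dots$ are independent exponentials of rate $\Lambda$. The sources are independent of the gaps and of each other, and each equals $i$ with probability $u_i/\Lambda$.
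\item[(P2)] \emph{Ergodicity} \cite[Ch.~12]{DVJ}. Let $Y(t)$ be a fixed measurable function of these Poisson processes as seen from time $t$, with $\E|Y(0)|<\infty$. Then $Y$ is stationary, and $\tau^{-1}\int_0^\tau Y(t)\,\mathrm dt\to\E[Y(0)]$ almost surely.
\end{itemize}

For $\q\in\mathcal Q$, let $p(\q)$ be the first position whose entry repeats an earlier entry, and let $\tilde p(\q)$ be the first position whose entry is $N+1$. Each is set to $N+1$ if no such position exists. These are the functions used in \cite{Chen}. Put
\begin{equation}
\kappa(\q)=\min\{p(\q),\tilde p(\q)\},\qquad Y(t)=S_{\kappa(\q_t)}(t).
\end{equation}
The following lemma is all that we need to know about out-of-order arrivals.

\begin{lemma}\label{lem}
For $0\le x<t$, we have $\Delta(t)\le x$ if and only if $Y(t)\le x$. In particular, $\Delta(t)=Y(t)$ whenever $Y(t)<t$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lem}.
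\end{IEEEproof}

For example, take $N=3$ and $\q_t=[2~1~2]$, so that $\kappa=3$. At the third latest delivery, device~2 generated the update that it has since delivered. The update delivered by device~1 in between was generated earlier. Hence $\Delta(t)=S_3(t)$.

\section{Average AoI of the Multi-Queue Status Update System}
We now state the two theorems of \cite{Chen}, each followed by its consequences. One proof covers both theorems. In each, the limit \eqref{avg} exists almost surely and also equals $\lim_{t\to\infty}\E[\Delta(t)]$, which is the quantity that SHS computes.

\subsection{The Average AoI of the Basic System}
\begin{theorem}\label{thm1}
For any $N\ge1$ and any positive service rates, the Basic System has average AoI
\begin{equation}\label{basic}
\Delta_N^{\mathrm{Basic}}=\sum_{\q\in\mathcal N^N}\frac{p(\q)\prod_{j=1}^N\mu_{q(j)}}{\mu^{N+1}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
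See Appendix~\ref{app:thm}.
\end{IEEEproof}

Thus $\mu\Delta_N^{\mathrm{Basic}}$ is the expected number of people who must be asked before two share a birthday, when day $i$ has probability $\mu_i/\mu$. Equal probabilities give \cite[Corollary 1]{Chen}.

\begin{corollary}\label{cor1}
If $\mu_i=\mu/N$ for all $i$, then
\begin{equation}\label{bashomo}
\Delta_N^{\mathrm{Basic}}=\frac N\mu\sum_{r=1}^N\binom{N-1}{r-1}\frac{(r+1)!}{N^{r+1}}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\subsection{The Average AoI of the Hybrid System}
\begin{theorem}\label{thm2}
For any $N,M\ge1$ and any positive rates, the Hybrid System has average AoI
\begin{equation}\label{hybrid}
\Delta_{N,M}^{\mathrm{Hybrid}}=\sum_{\q\in\mathcal Q}\frac{\min\{p(\q),\tilde p(\q)\}\prod_{j=1}^Nu_{q(j)}}{(\mu+\lambda)^{N+1}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
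\end{IEEEproof}

The next two corollaries are not needed for the theorems. They hold for all $\lambda\ge0$, and so cover both systems. Let $e_k$ be the coefficient of $x^k$ in $\prod_{i=1}^N(1+\mu_ix)$.

\begin{corollary}\label{cor2}
The average AoI is
\begin{equation}\label{sym}
\Delta=\sum_{k=0}^N\frac{k!\,e_k}{(\mu+\lambda)^{k+1}}.
\end{equation}
If $\mu_i=\mu/N$ for all $i$, this becomes
\begin{equation}\label{homo}
\Delta=\sum_{k=0}^N\frac{N!}{(N-k)!}\,\frac{(\mu/N)^k}{(\mu+\lambda)^{k+1}}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

Formula \eqref{sym} takes $O(N^2)$ arithmetic operations to evaluate. The single sum \eqref{homo} can replace the double sums of \cite[Corollary 2]{Chen}.

\begin{corollary}\label{cor3}
For $0\le x<t$,
\begin{equation}\label{tail}
\Pr[\Delta(t)>x]=e^{-(\mu+\lambda)x}\prod_{i=1}^N(1+\mu_ix).
\end{equation}
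If $\mu_i=\nu$ for all $i$, and $\nu$ and $\lambda$ are fixed, then $\nu\sqrt N\,\Delta\to\sqrt{\pi/2}$ as $N\to\infty$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

\begin{remark}
For $\lambda=0$, the right side of \eqref{tail} is the product of Gamma tails that \cite{BPV} uses to approximate parallel M/M/1 queues. For zero-wait devices it is exact. In the same case, \eqref{sym} and the constant $\sqrt{\pi/2}$ are classical facts about the birthday problem \cite{Holst,FGT}.
\end{remark}

\section{Numerical Results}
As a check, Table~\ref{tab} evaluates \eqref{homo} with $\mu_i=1$. The ratios are taken relative to the first row of each block. They agree with the corresponding entries of \cite[Tables I and II]{Chen}, where $\lambda=M$. Corollary~\ref{cor3} also explains the observation in \cite{Chen} that a hundredfold increase in $N$ divides the average AoI by about ten, and that a fixed $\lambda$ ceases to matter for large $N$.

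\begin{table}[t]
\centering
\caption{Average AoI for $\mu_i=1$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
System & $N$ & $\lambda$ & $\Delta$ & Ratio\\
\hline
Basic & 1 & 0 & $2$ & 100\%\\
 & 2 & 0 & $5/4$ & 62.5\%\\
 & 3 & 0 & $26/27$ & 48.15\%\\
 & 4 & 0 & $103/128$ & 40.23\%\\
\hline
Hybrid & 1 & 1 & $3/4$ & 100\%\\
 & 1 & 5 & $7/36$ & 25.93\%\\
 & 1 & 10 & $12/121$ & 13.22\%\\
 & 10 & 1 & $0.35022$ & 46.70\%\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
This paper gave a short proof of the average AoI formulas of Chen \emph{et al.} for the Basic and Hybrid Systems. The AoI spans $\kappa$ gaps of the merged delivery stream, and each gap has mean $1/(\mu+\lambda)$. Lemma~\ref{lem} uses only the zero-wait rule and the instant delivery of type-2 updates. Exponential service is what makes the gaps independent of the sources, so other service laws would require a different way of taking the mean.

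\appendix
\subsection{Proof of Lemma 1}\label{app:lem}
The inequality $\Delta(t)\le x$ says that some update was both generated and delivered in the window $[t-x,t]\subset(0,\infty)$. A type-2 update is generated at its own delivery. A type-1 update generated after time $0$ is generated at the preceding delivery of the same device. Hence $\Delta(t)\le x$ if and only if
\begin{itemize}
\item[$(*)$] the window contains a type-2 delivery, or two deliveries from one device.
\end{itemize}
The deliveries in the window are the latest $r$, for some $r\ge0$, and $(*)$ holds exactly when $r\ge\kappa(\q_t)$. For $r\le N$, this is the definition of $\kappa$. For $r\ge N+1$, both conditions hold, because there are only $N$ type-1 devices and $\kappa\le N+1$. Finally, $r\ge\kappa(\q_t)$ means $Y(t)\le x$. For the last claim, take $x=Y(t)$ and then $x=\Delta(t)$.

\subsection{Proof of Theorems 1 and 2}\label{app:thm}
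By (P1), given $\q_0=\q$, the variable $Y(0)$ is a sum of $\kappa(\q)$ gaps, each of mean $1/\Lambda$. Therefore
\begin{equation}\label{main}
\E[Y(0)]=\frac{\E[\kappa(\q_0)]}{\Lambda}
=\sum_{\q\in\mathcal Q}\frac{\kappa(\q)}{\Lambda}\prod_{j=1}^N\frac{u_{q(j)}}{\Lambda}.
\end{equation}
This is the right side of \eqref{hybrid}. When $\lambda=0$, only $\q\in\mathcal N^N$ contribute, and for these $\kappa=p$, which gives the right side of \eqref{basic}.

Once $N+1$ deliveries have occurred after time $0$, we have $Y(t)\le S_{N+1}(t)<t$, so $\Delta(t)=Y(t)$ by Lemma~\ref{lem}. The two processes thus have the same time average, which by (P2) is \eqref{main} almost surely.

For the limit of the mean, Lemma~\ref{lem} and the bound $\Delta(t)\le t+\Delta(0)$ give
\[
|\Delta(t)-Y(t)|\le\bigl(Y(t)+\Delta(0)\bigr)\,\mathbb I_{\{Y(t)\ge t\}}.
\]
The mean of the right side tends to $0$, since $Y$ is stationary and integrable.

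\subsection{Proof of Corollaries 1 and 2}\label{app:cor}
Write $\kappa=\kappa(\q_0)$, so that $\Delta=\E[\kappa]/\Lambda$ by \eqref{main}. For $0\le k\le N$, the event $\kappa>k$ says that the first $k$ sources are distinct type-1 devices. Each set of $k$ devices can appear in $k!$ orders, so $\Pr[\kappa>k]=k!\,e_k/\Lambda^k$. Summing over $k$ gives \eqref{sym}, and $e_k=\binom Nk(\mu/N)^k$ gives \eqref{homo}.

If the rates are equal and $\lambda=0$, then $\kappa=r+1$ requires $r$ distinct sources followed by one of those $r$. For $1\le r\le N$, this has probability
\[
\frac{N!}{(N-r)!\,N^r}\cdot\frac rN=N\binom{N-1}{r-1}\frac{r!}{N^{r+1}}.
\]
Multiplying by $(r+1)/\mu$ and summing gives \eqref{bashomo}.

\subsection{Proof of Corollary 3}\label{app:tail}
Condition $(*)$ fails exactly when the window contains no type-2 delivery and at most one delivery from each type-1 device. These events are independent, with probabilities $e^{-\lambda x}$ and $(1+\mu_ix)e^{-\mu_ix}$. This proves \eqref{tail}.

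By Lemma~\ref{lem} and stationarity, the right side of \eqref{tail} equals $\Pr[Y(0)>x]$ for every $x\ge0$, so its integral is $\Delta$. With $\mu_i=\nu$, the substitution $x=y/(\nu\sqrt N)$ gives
\[
\nu\sqrt N\,\Delta=\int_0^\infty\!\exp\Bigl(-\frac{\lambda y}{\nu\sqrt N}-\int_0^y\!\frac{v\,\mathrm dv}{1+v/\sqrt N}\Bigr)\mathrm dy .
\]
The integrand is at most $(1+y)e^{-y}$ and tends to $e^{-y^2/2}$. Dominated convergence gives the limit $\sqrt{\pi/2}$.

\end{document}
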